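\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eu}{\mathcal{E}_{\lambda}}
\newcommand{\Dl}{\mathsf{D}_{\lambda}}
\newcommand{\Sl}{\mathsf{S}_{\lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tf}{t_{\mathrm{f}}}
\newcommand{\one}{\mathbf{1}}

\title{Epistemic Capacity Characterizes\\ the Sample Complexity of Exploration}
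\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which models of the world can be explored efficiently along a single trajectory, with no resets? We associate with every model class an \emph{epistemic capacity} $\mathsf D$, defined from its one-step predictions alone. For a finite class $\Theta$, one agent takes $\widetilde{\mathcal O}\big((1+\mathsf D)\log|\Theta|/(\epsilon(1-\gamma)^2)\big)$ non-$\epsilon$-optimal steps in every discounted task built on the class, for all $\epsilon$ at once. Conversely, every class has a two-action task that forces this many such steps on any agent, up to the factor $\log|\Theta|$ and logarithmic terms, provided the effective horizon is at least logarithmic in the bound. It follows that a class with finitely many outcomes admits PAC-MDP agents for all tasks if and only if its eluder dimension is polynomial. Regret is governed by an unordered version of the same quantity. The two can be exponentially far apart, so some classes allow low regret in every task and yet cannot be explored efficiently.
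\end{abstract}

\section{Introduction}
What must be true of an agent's model of the world for its mistakes to come to an end? The sample complexity of exploration \citep{kakade2003} makes this precise. It counts the steps, over an infinite life without resets, at which the agent is more than $\epsilon$ from optimal. For tabular MDPs the natural scale is $SA/(\epsilon^2(1-\gamma)^3)$ \citep{lattimore2012}. Most useful models, however, share parameters across states, and then the number of states says little about what remains to be learned.

Epistemic uncertainty offers a way to measure this directly. \citet{ma2025} propose \texttt{EUBRL}, which plans with a reward guided by such uncertainty and is designed to accept any Bayesian model. They give regret and sample complexity bounds for tabular MDPs and a class of priors whose uncertainty decays with visit counts, and they leave function approximation open. For general models, sufficient conditions are known: finiteness of the class \citep{lattimore2013}, or KWIK learnability \citep{li2011}. These results do not say which models \emph{cannot} be explored efficiently, or whether seeking out uncertainty is the best an agent can do.

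The general theory of regret does not settle the matter either. There, the eluder dimension \citep{russo2013} is a standard sufficient condition, but it is not necessary, because randomized exploration can do far better than optimism \citep{foster2021b}. One might expect the same of sample complexity. An agent that explores with a small probability stays near-optimal in expectation, and so appears to explore for free.

We show that this expectation is wrong once the horizon is long. We regard a model class as a component that can be placed in any known task, and we ask for guarantees that hold in all tasks, as PAC learning asks for guarantees under all input distributions. Our contributions are as follows.
\begin{itemize}
\item We define the epistemic capacity of a class and prove that it determines the sample complexity, including its dependence on $\epsilon$ and $\gamma$, up to the log-cardinality of the class and logarithmic terms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound applies to \emph{every} class and to randomized agents.
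\item For classes of any cardinality with finitely many outcomes, we prove that polynomial eluder dimension is necessary and sufficient for polynomial sample complexity (Theorem~\ref{thm:char}). KWIK learnability is then necessary as well.
\item We prove that the best coefficient of $\sqrt T$ in the regret is determined, in the same sense, by an unordered capacity (Theorem~\ref{thm:regret}). This separates the two criteria exponentially (Corollary~\ref{cor:sep}).
\end{itemize}
We are not aware of an earlier necessary and sufficient condition for PAC-MDP learnability of general model classes.

\section{Preliminary}
\subsection{Model Classes and Tasks}
A \emph{model class} consists of a set $\Theta$ of models, a set $\cX$ of inputs, a countable set $\cY$ of outcomes, and a distribution $P^x_\theta$ on $\cY$ for each $\theta$ and $x$. We assume that $\cX$ contains a null input, which returns the same fixed outcome under all models.

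A \emph{task} consists of a countable state space, a finite action set, an initial state, an input map $x(s,a)\in\cX$, a reward $r(s,a,y)\in[0,1]$, and a kernel $\Psi(s'\mid s,a,y)$. At step $t$ the agent chooses $a_t$, which queries $x_t=x(s_t,a_t)$. It observes $y_t\sim P^{x_t}_{\ts}$, receives $r_t=r(s_t,a_t,y_t)$, and moves to $s_{t+1}\sim\Psi(\cdot\mid s_t,a_t,y_t)$. The class and the task are known, and the true model $\ts\in\Theta$ is not. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

Any family of MDPs on a common countable space is a task over itself: take $x=(s,a)$ and $y=(r,s')$. Tied parameters correspond to an input map that is not injective. History-dependent environments are included by taking histories as states.

\subsection{Metrics for Exploration}
Let $\cF_t$ contain everything up to the arrival at $s_t$, including the agent's past coin flips, and write $\E_t=\E[\,\cdot\mid\cF_t]$. The per-step regret is
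\[
\Delta_t=V^\star(s_t)-\E_t\sum_{i\ge t}\gamma^{i-t}r_i .
\]
We study
\[
\textbf{Regret}\quad \mathrm{Reg}(T)=\E\sum_{t=1}^T\Delta_t,
\qquad\qquad
\textbf{Sample Complexity}\quad N_\epsilon=\sum_{t=1}^\infty\one(\Delta_t>\epsilon).
\]
A step with $\Delta_t>\epsilon$ is a \emph{mistake}. This is Kakade's criterion, which evaluates the agent's actual future behavior. \citet{ma2025} use instead $\Delta^\circ_t=V^\star(s_t)-V^{\pi_t}(s_t)$, where $\pi_t$ is the current stationary policy. Our upper bounds on sample complexity hold for both. Our lower bounds concern $\Delta_t$, and their proofs are unchanged if the coin flips are left out of $\cF_t$.

\begin{definition}
A class is \emph{efficiently explorable} if there is a polynomial $\mathsf p$ such that, for every task and all $\epsilon,\delta,\gamma$, some agent has $N_\epsilon\le \mathsf p(1/\epsilon,1/\delta,H)$ with probability at least $1-\delta$ under every $\ts\in\Theta$.
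\end{definition}

Quantifying over tasks isolates the difficulty due to the model. A particular task may never expose the uncertain inputs. It may also contain an absorbing state, where an agent can stop making mistakes without learning anything.

\section{Methodology}
\subsection{Epistemic Uncertainty}
Write $Pv=\sum_yP(y)v(y)$ and $h^2(Q,P)=\sum_y(\sqrt{Q(y)}-\sqrt{P(y)})^2$. For $\lambda\in(0,1/4]$, define
\[
\eu(Q,P)=\sup_{v:\cY\to[0,1]}\big\{Qv-Pv-\lambda\Var_P(v)\big\}.
\]
This is the smallest bonus that covers the error of using $Q$ in place of $P$, once a $\lambda$ fraction of the variance is forgiven. The forgiven term comes from quasi-optimism \citep{lee2025}: variances along a trajectory have a bounded sum, so forgiving them costs only $\mathcal O(\lambda H)$ in value. Lemma~\ref{lem:compare} shows that
\begin{equation}\label{eq:compare}
h^2(Q,P)/4\le\eu(Q,P)\le\min\{1,\;2h^2(Q,P)/\lambda\}.
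\end{equation}
We abbreviate $h^2_x(\theta,\theta')=h^2(P^x_\theta,P^x_{\theta'})$ and $\eu^x(\theta,\theta')=\eu(P^x_\theta,P^x_{\theta'})$. The first measures how quickly data separate two models. The second measures how much their difference can matter for decisions.

\subsection{Epistemic Capacity}
\begin{definition}\label{def:cap}
Fix a center $\theta_0$. A finite list $(x_j,\theta_j)_{j\ge1}$, with repetitions allowed, is \emph{admissible} if $e_j:=\eu^{x_j}(\theta_j,\theta_0)>\lambda/H$ for all $j$. Its \emph{value} is $\sum_je_j$. An admissible list is
\begin{align*}
\text{a \emph{ladder} if}\quad &\textstyle\sum_{i<j}h^2_{x_i}(\theta_j,\theta_0)\le1\quad\text{for all }j,\\
\text{a \emph{star} if}\quad &\textstyle\sum_{i\ne j}h^2_{x_i}(\theta_j,\theta_0)\le1\quad\text{for all }j.
\end{align*}
The \emph{epistemic capacity} $\Dl$ is the supremum of the values of ladders, over all centers. The \emph{star capacity} $\Sl\le\Dl$ is the same supremum for stars. We put $\sigma=\sup_{\lambda\le1/4}\lambda\Sl$.
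\end{definition}

Thus $\Dl$ is the total uncertainty that can be presented, one input after another, using models that the earlier inputs would not have refuted. The definition mentions no task or policy.

For $\alpha\in(0,1]$, the (Hellinger) \emph{eluder dimension} $d(\alpha)$ is the supremum, over centers $\theta_0$, of the lengths of lists with
\[
h^2_{x_j}(\theta_j,\theta_0)>\alpha\quad\text{and}\quad\sum_{i<j}h^2_{x_i}(\theta_j,\theta_0)\le\alpha\quad\text{for all }j.
\]

\begin{proposition}\label{prop:cap}
Either $\Dl=0$ or $\Dl\ge1/4$. Moreover, $\Dl\le6|\Theta|/\lambda$ and $\Dl\le\frac{16}{\lambda}\sum_\alpha d(\alpha)$, where the sum is over $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha>\lambda^2/(4H)$.
\end{proposition}

\subsection{Algorithm}
For a bounded function $U$ on states, let $v^U_{s,a}(y)=r(s,a,y)+\gamma\sum_{s'}\Psi(s'\mid s,a,y)U(s')$. Algorithm~\ref{alg} plans optimistically over the models that the posterior has not discredited. A \emph{segment} is the run of steps between two policy updates.

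\begin{algorithm}[h]
\caption{Optimism over credible sets}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} finite class $\Theta$, task, $\gamma$, $\delta$. Let $b$ be the uniform prior.
\LOOP
\STATE $\cC\gets\{\theta:b(\theta)\ge\delta/|\Theta|\}$
\STATE Solve $U(s)=\max_a\sup_{\theta\in\cC}P^{x(s,a)}_\theta v^U_{s,a}$, and let $\pi(s)$ attain the maximum
\REPEAT
\STATE Take action $\pi(s_t)$, observe $y_t$, and update $b$ by Bayes' rule
\UNTIL{an independent coin with success probability $1-\sqrt\gamma$ succeeds}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The planning equation is a monotone $\gamma$-contraction. It has a unique solution in $[0,H]$, and $U\ge V^\star$ whenever $\ts\in\cC$. The agent is not told $\epsilon$ or $\lambda$. Its ingredients are familiar: optimistic planning \citep{strehl2008,jaksch2010}, likelihood-based confidence sets \citep{liu2023}, and random update times \citep{xu2022}. Our point is that for no class can another agent do substantially better in all tasks.

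\section{Theoretical Analysis}
This section addresses two questions: \textbf{(1)} how many mistakes a given model class requires, and \textbf{(2)} whether the same quantity controls regret. Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in the appendices.

\subsection{Per-step Regret}
Write $[w]=w\,\one(w>\lambda/H)$. The next lemma charges the per-step regret to the uncertainty that lies ahead, of which it uses at most two units.

\begin{lemma}\label{lem:sim}
Let $\cC\subseteq\Theta$ be nonempty and $w(x)=\sup_{\theta\in\cC}\eu^x(\theta,\ts)$. Suppose that a stationary policy $\pi$ and a function $U$ with values in $[0,H]$ satisfy $U(s)\le\sup_{\theta\in\cC}P_\theta^{x(s,\pi(s))}v^U_{s,\pi(s)}$ for all $s$. Let $x_0,x_1,\dots$ be the inputs queried by $\pi$ from $s$ under $\ts$. Then
\[
\frac{U(s)-V^\pi(s)}{H}\le4\lambda+3\,\E\sum_{j\ge0}\gamma^j\,[w(x_j)]\;\one\Big(\sum_{i<j}[w(x_i)]<1\Big).
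\]
\end{lemma}

\subsection{Sample Complexity Bounds}
\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Theta$ be finite and $\delta\in(0,1/3)$. In every task and under every $\ts$, with probability at least $1-3\delta$, Algorithm~\ref{alg} satisfies, for all $\epsilon\in(0,H]$ simultaneously,
\[
N_\epsilon\le C\,\frac{1+\Dl}{\epsilon(1-\gamma)^2}\,\log\frac{|\Theta|}{\delta}\,\log\frac{\log(1/\lambda)}{\delta},
\qquad\lambda=\frac{\epsilon(1-\gamma)}{14}.
\]
The same holds with $\Delta_t^\circ$ in place of $\Delta_t$.
\end{theorem}

By Proposition~\ref{prop:cap}, the bound is $\widetilde{\mathcal O}\big(d\log|\Theta|/(\epsilon^2(1-\gamma)^3)\big)$ for a class of eluder dimension $d\ge1$. There is no lower-order term and no dependence on the numbers of states or actions.

\begin{theorem}[Lower bound]\label{thm:lower}
Take any model class, any $\lambda\in(0,1/4]$ and any $0<D<\Dl$. Put $\Lambda=\log_2(8H+DH/\lambda)$ and suppose that $H\ge20\Lambda$. There is a task with two actions such that every agent, under some $\ts\in\Theta$ and with probability at least $1/8$, has
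\[
N_\epsilon\ge2^{-13}\,\frac{DH}{\lambda}=\frac{c}{\Lambda}\cdot\frac{D}{\epsilon(1-\gamma)^2}
\qquad\text{at accuracy}\quad\epsilon=2^{-20}\,\frac{\lambda H}{\Lambda}.
\]
\end{theorem}

Both theorems give $\Dl H/\lambda$ mistakes at an accuracy close to $\lambda H$. If the capacity is too large for the condition on $H$, Theorem~\ref{thm:lower} can be applied with a smaller $D$. It then gives a bound that is exponential in $H$.

The hard task offers a sequence of bets, one kind for each entry of a ladder. Bet $j$ loses under $\theta_0$ and wins under $\theta_j$, and only taking it reveals anything. The difficulty is that a randomized agent could take each bet with a small probability and never be $\epsilon$-suboptimal. We therefore place each bet at the end of a long toll road that can be left at any step. To stay near-optimal, an agent must be likely to leave soon, wherever it is on the road. Hence it is exponentially unlikely to arrive without making $\Omega(H)$ mistakes.

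\subsection{From Finite to Infinite Classes}
A \emph{$\zeta$-cover} is a finite set $\cQ$ of conditional distributions such that each $\theta$ has some $q\in\cQ$ with $P^x_\theta(y)\le e^\zeta q^x(y)$ for all $x,y$.

\begin{theorem}\label{thm:cover}
Fix $\epsilon\in(0,H]$ and $\delta\in(0,1/4)$. Let $\lambda=\epsilon/(14H)$, $\alpha=\lambda^2/(8H)$ and $\bar d=\max\{1,d(\alpha)\}$. Suppose that $\bar d<\infty$ and that $\cQ$ is a $\zeta$-cover for $\zeta=\alpha/(192H\bar d)$. Then in every task some agent satisfies the bound of Theorem~\ref{thm:upper} at this $\epsilon$, with $|\cQ|$ in place of $|\Theta|$, with probability at least $1-4\delta$.
\end{theorem}

When $\cY$ is finite, the eluder dimension also bounds the size of a cover. This removes cardinality from the answer.

\begin{theorem}[Characterization]\label{thm:char}
A model class with finitely many outcomes is efficiently explorable if and only if $d(\alpha)$ is bounded by a polynomial in $1/\alpha$. In that case it is also KWIK-learnable with a polynomial bound.
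\end{theorem}

Here a KWIK learner receives adversarial inputs. On each one it must either predict $P^x_{\ts}$ to a given accuracy in total variation or request an outcome, and its bound is the number of requests. \citet{li2011} showed that such learners yield PAC-MDP agents. Theorem~\ref{thm:char} supplies a converse.

\subsection{Regret Bounds}
\begin{theorem}\label{thm:regret}
Let $2\le|\Theta|<\infty$.
\begin{enumerate}
\item[(a)] For every task and every $T\ge H$, some agent satisfies, under all $\ts$,
\[
\mathrm{Reg}(T)\le C\sqrt{\sigma H^3T\log|\Theta|\log(2T)}+H^2 .
\]
Posterior sampling with random update times attains this bound on average over its prior, for every prior.
\item[(b)] If $H\ge6$, there are a task and a $T\ge H$ such that every agent has $\mathrm{Reg}(T)\ge c\sqrt{\sigma H^3T}$ under some $\ts$.
\end{enumerate}
\end{theorem}

So the difference between the two criteria is the difference between $i<j$ and $i\ne j$ in Definition~\ref{def:cap}. Regret pays for alternatives that can all be plausible together. Sample complexity also pays for alternatives that can only be presented one after another.

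\section{Examples}
\paragraph{Unstructured classes} For any finite set of history-dependent environments, $\Dl\le6|\Theta|/\lambda$. Theorem~\ref{thm:upper} recovers the rate $\widetilde{\mathcal O}(|\Theta|/(\epsilon^2(1-\gamma)^3))$ of \citet{lattimore2013}, for all $\epsilon$ at once.

\paragraph{Deterministic outcomes} If each $P^x_\theta$ is a point mass, then $h^2\in\{0,2\}$ and $\eu\in\{0,1\}$, so $\Dl=d(1)$. The credible set contains only models consistent with the data. One may therefore take $\beta=0$ in Appendix~\ref{app:upper}, and the factor $\log|\Theta|$ disappears. In the range of Theorem~\ref{thm:lower}, the sample complexity is $\widetilde\Theta(d(1)/(\epsilon(1-\gamma)^2))$.

\paragraph{An unknown threshold} Let $\theta$ and the non-null inputs $x$ range over $\{1,\dots,n\}$, with outcome $\one(x\ge\theta)$. The list $x_j=\theta_j=j$, $j<n$, is a ladder with center $n$, so $\Dl\ge n-1$. Two models on the same side of a center disagree with it on nested sets. A star therefore has at most two entries, and $\sigma\le1/2$. Taking $n=\lfloor2^{H/40}\rfloor$, $\lambda=1/4$ and $D=n-2$ in Theorems~\ref{thm:lower} and~\ref{thm:regret} gives the following.

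\begin{corollary}[Separation]\label{cor:sep}
For every sufficiently large $H$ there is a class with binary outcomes and these two properties. In every task, regret $\mathcal O(H^2\sqrt{T\log T})$ is attainable for each $T\ge H$. In some two-action task, every agent makes $2^{\Omega(H)}$ mistakes at accuracy $2^{-18}$, under some model and with probability at least $1/8$.
\end{corollary}

\section{Related Works}
\paragraph{Bayesian RL} Rewards for uncertainty were studied by \citet{kolter2009} and \citet{sorg2010}, and more recently by \citet{ma2025}, who also carried quasi-optimism \citep{lee2025} to discounted MDPs. The quadratic potential in Lemma~\ref{lem:sim} comes from that line of work. Theorem~\ref{thm:regret}(a) analyzes posterior sampling \citep{strens2000} in the continuing form of \citet{xu2022}, by the information-theoretic method of \citet{russo2016}. \citet{goo2026} prove minimax Bayesian regret for episodic tabular and linear-mixture models.

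\paragraph{Provably Efficient RL} For tabular MDPs, specialized analyses \citep{lattimore2012,he2021,zamir2026} are sharper than our general bounds, because $\log|\Theta|$ is large there. The lower bound of \citet{lattimore2013} concerns the hardest class of a given size, whereas ours concerns each class. Eluder-based upper bounds for episodic problems appear in \citet{osband2014}, \citet{ayoub2020} and \citet{wu2023}. The closest to Theorem~\ref{thm:upper} is the horizon-free analysis of \citet{wang2025}, which also works with squared Hellinger distances. \citet{dann2017} show that the regret and PAC guarantees of a given \emph{algorithm} need not convert into each other. Corollary~\ref{cor:sep} separates them for a \emph{class}, over all algorithms.

\paragraph{Complexity Measures} The decision-estimation coefficient characterizes episodic regret up to a log-cardinality factor like ours \citep{foster2021b}. The closest precedent for our lower bounds is \citet{foster2021a}. They relate gap-dependent regret in contextual bandits to the star number \citep{hanneke2015} under stochastic contexts, and to the eluder dimension under adversarial ones. Bets that give feedback only when taken go back to apple tasting \citep{helmbold2000}. We add the toll road, which defeats randomization under Kakade's criterion, and the weights $\eu$, which give the dependence on $\epsilon$ and $\gamma$. That thresholds separate the star number from the eluder dimension is known \citep{li2022}. Lemma~\ref{lem:tree} is a scale-sensitive form of the relation between eluder dimension and cardinality \citep{hanneke2024}.

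\section{Conclusion}
The number of mistakes that a model class forces, in its hardest task, is essentially its epistemic capacity divided by $\epsilon(1-\gamma)^2$. An agent directed by uncertainty attains this, and the eluder dimension marks exactly which classes with finitely many outcomes are efficiently explorable. Three limitations remain. The quantitative bounds differ by a log-cardinality factor. The lower bounds are worst-case over tasks, so a particular task can be much easier. Finally, we do not address the computational cost of planning over a credible set.

\appendix
\section{Notation}
Let $g_t=V^\star(s_t)-Q^\star(s_t,a_t)\ge0$. Telescoping gives
\begin{equation}\label{eq:gap}
\Delta_t=\E_t\sum_{i\ge t}\gamma^{i-t}g_i ,
\end{equation}
and the same identity holds for $V^\star-V^\pi$ along the trajectory of $\pi$.

We use the following standard facts. The distance $h$ is a metric, $\mathrm{TV}\le h$, and $h^2$ is at most the KL divergence and at most the $\ell_1$ distance. The affinity $\sum_y\sqrt{P(y)Q(y)}$ equals $1-h^2/2$, so $h^2$ is subadditive over products. Finally, $1/(1-\sqrt\gamma)\le2H$, and $\gamma^H\ge1/4$ when $H\ge2$.

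\section{High Probability Events}\label{app:events}
We treat finite and infinite classes together. The agent decides, before seeing each outcome, whether to \emph{record} the step. Let $\cL(\cdot)$ be the likelihood of the $n$ outcomes recorded so far. Given a $\zeta$-cover $\cQ$, put
\begin{equation}\label{eq:set}
\bar\cL=\frac1{|\cQ|}\sum_{q\in\cQ}\cL(q),\qquad
\cC=\{\theta:\cL(\theta)\ge\delta\bar\cL\},\qquad
\beta_0=\log\frac{|\cQ|}{\delta}.
\end{equation}
Algorithm~\ref{alg} is the case $\cQ=\Theta$ and $\zeta=0$, with every step recorded.

\begin{lemma}\label{lem:conf}
With probability at least $1-2\delta$, at all times, $\ts\in\cC$ and every $\theta\in\cC$ satisfies
\[
\sum_{i\ \mathrm{recorded}}h^2_{x_i}(\theta,\ts)\le6\beta_0+6n\zeta .
\]
\end{lemma}
\begin{proof}
The ratio $\bar\cL/\cL(\ts)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, $\ts\in\cC$ at all times with probability at least $1-\delta$.

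For each $q$, the process $\sqrt{\cL(q)/\cL(\ts)}\exp\big(\frac12\sum_ih^2_{x_i}(q,\ts)\big)$ is also such a supermartingale, because $1-h^2/2\le e^{-h^2/2}$. So with probability at least $1-\delta$, for all $q$ and at all times,
\[
\textstyle\sum_ih^2_{x_i}(q,\ts)\le2\beta_0+\log\big(\cL(\ts)/\cL(q)\big).
\]
Let $\theta\in\cC$ be covered by $q$. Since $\ts$ is covered too,
$\cL(q)\ge e^{-n\zeta}\delta\bar\cL\ge e^{-2n\zeta-\beta_0}\cL(\ts)$.
The displayed sum is thus at most $3\beta_0+2n\zeta$. Also $h^2_x(\theta,q)\le\mathrm{KL}(P^x_\theta\|q^x)\le\zeta$. The triangle inequality for $h$ finishes the proof.
\end{proof}

\section{Proofs for the Sample Complexity Upper Bound}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:sim}}
Let $u=U/H$ and $\phi(z)=z+2\lambda z^2$. On $[0,1]$, $\phi$ is increasing, convex and $2$-Lipschitz, and $z\le\phi(z)\le z+2\lambda$.

Fix $s$, and let $x=x(s,\pi(s))$, $P=P^x_{\ts}$ and $v=v^U_{s,\pi(s)}/H\in[0,1]$. By the definition of $\eu$, we have $u(s)\le Pv+\lambda\Var_P(v)+w(x)$. Hence
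\[
\phi(u(s))\le\phi(Pv)+2\lambda\Var_P(v)+2w(x)=P\phi(v)+2w(x).
\]
By Jensen's inequality, $P\phi(v)\le\E[(1-\gamma)(r+2\lambda)+\gamma\phi(u(s'))]$. Put $G=\phi\circ u-V^\pi/H-4\lambda$, so that $G\le1$. Subtracting the Bellman equation of $\pi$ gives
\[
G(s)\le2w(x)-2\lambda/H+\gamma\,\E G(s')\le2[w(x)]+\gamma\,\E G(s').
\]
Let $\varrho$ be the first $j$ with $\sum_{i<j}[w(x_i)]\ge1$. Iterating up to $\varrho$ yields
\[
G(s)\le\E\Big[2\sum_{j<\varrho}\gamma^j[w(x_j)]+\gamma^\varrho\Big],
\]
where $\gamma^\infty=0$. By the definition of $\varrho$, we have $\gamma^\varrho\le\sum_{j<\varrho}\gamma^j[w(x_j)]$. Since $u\le\phi\circ u$, the lemma follows. \qed

\subsection{Boundedness of the Total Charge}
Fix $\lambda$ and put $\beta=12\beta_0$. Let $\tf$ be the first segment start at which $\ts\notin\cC$, or at which some $\theta\in\cC$ has $\sum_{i\text{ recorded}}h^2_{x_i}(\theta,\ts)>\beta$. For $t<\tf$, using the set $\cC$ of the segment that contains $t$, define
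\[
w_t=\sup_{\theta\in\cC}\eu^{x_t}(\theta,\ts),\qquad
Z_t=\sum_{i<t\text{ in the same segment}}[w_i],\qquad
c_t=[w_t]\,\one(Z_t<2).
\]
Put $c_t=0$ for $t\ge\tf$. The next two lemmas need only that every step with $c_t>0$ is recorded.

\begin{lemma}\label{lem:charge}
On every trajectory, $\sum_tc_t\le B:=8(\beta+8)\Dl$.
\end{lemma}
\begin{proof}
For each $t$ with $c_t>0$, choose $\theta_t\in\cC$ with $e_t=\eu^{x_t}(\theta_t,\ts)>\max\{\lambda/H,c_t/2\}$. Any finite prefix of these pairs $(x_t,\theta_t)$ is admissible with center $\ts$.

Consider $\sum_ih^2_{x_i}(\theta_t,\ts)$ over the earlier entries $i$. Entries from earlier segments contribute at most $\beta$. By \eqref{eq:compare}, entries from the same segment contribute at most $4Z_t<8$. Lemma~\ref{lem:thin} therefore extracts a ladder of value at least $\sum_te_t/(4(\beta+8))$.
\end{proof}

\subsection{Counting Mistakes}
\begin{lemma}\label{lem:count}
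Let $N$ be the number of steps $t<\tf$ with $\max\{\Delta_t,\Delta^\circ_t\}>7\lambda H$, and let $\bar N=2HB+(6B+1)H/\lambda$. Then $\Prob(N\ge k\lceil2\bar N\rceil)\le2^{-k}$ for all $k\in\mathbb N$.
\end{lemma}
\begin{proof}
Let $t<\tf$ and $Z_t<1$. The current segment contains step $t+j$ with probability $\gamma^{j/2}$, independently of the trajectory that $\pi_t$ generates. Also, $\sum_{t\le i<t+j}[w_i]<1$ implies $Z_{t+j}<2$. So optimism and Lemma~\ref{lem:sim} give
\begin{equation}\label{eq:current}
\Delta^\circ_t/H\le4\lambda+3\,\E_t\sum_{i\ge t\text{ in the same segment}}\gamma^{(i-t)/2}c_i .
\end{equation}

Now split the sum in \eqref{eq:gap} by segments. Because $g_i\ge0$, the current segment contributes at most $\Delta_t^\circ$. A later segment that starts at $t'<\tf$ contributes at most $\gamma^{t'-t}\Delta^\circ_{t'}$ in conditional expectation, and \eqref{eq:current} applies at $t'$ since $Z_{t'}=0$. The steps from $\tf$ on contribute at most $\gamma^{\tf-t}H$. The expected sum of $\gamma^{t'-t}$ over all later segment starts is $(1-\sqrt\gamma)\gamma/(1-\gamma)\le1/2$. Therefore
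\[
\max\{\Delta_t,\Delta_t^\circ\}/H\le6\lambda+\E_tX_t,\qquad
X_t=3\sum_{i\ge t}\gamma^{(i-t)/2}c_i+\gamma^{\tf-t}.
\]

It follows that, for $t<\tf$, the indicator that $t$ is counted in $N$ is at most $\one(Z_t\ge1)+\E_tX_t/\lambda$. By Lemma~\ref{lem:charge}, $\sum_{t<\tf}X_t\le(6B+1)H$ on every trajectory. By the same lemma, at most $B$ segments reach $Z_t\ge1$, and each then lasts at most $2H$ more steps in expectation.

So, conditionally on the past at any stopping time, the expected number of remaining counted steps is at most $\bar N$. Apply Markov's inequality after each batch of $\lceil2\bar N\rceil$ counted steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The time $\tf$ does not depend on $\lambda$, and $\Prob(\tf<\infty)\le2\delta$ by Lemma~\ref{lem:conf}. Apply Lemma~\ref{lem:count} to each $\lambda'=2^{-i}$, $i\ge2$, with $k=\lceil\log_2(i^2/\delta)\rceil$. These applications fail with total probability at most $\delta$. Given $\epsilon$, take $\lambda'\in[\lambda,2\lambda)$. Then $7\lambda'H\le\epsilon$, and $\mathsf D_{\lambda'}\le\Dl$ because $\eu$ is nonincreasing in $\lambda$.
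\end{proof}

\section{Proofs for the Lower Bounds}
Assume $H\ge6$. Put $\ell=\lceil H/2\rceil$ and $\tau=\lambda/2048$. Then $3\ell\le2H$, so $\gamma^\ell\ge1/4$ and $\gamma^{3\ell}\ge1/16$.

Fix a ladder or a star with center $\theta_0$ and value at least $D$. Passing to the shortest prefix with this property, we may assume that it has at most $DH/\lambda+1$ entries. Write $\Prob_j$ for probabilities under $\theta_j$, and put
\[
n=\lfloor D/(1536\lambda)\rfloor .
\]

\subsection{From Uncertainty to a Test}
\emph{Test $j$} lasts $\ell$ steps. At each step it independently queries $x_j$ with probability $\rho_j$, and the null input otherwise. Its transcript lists the queries and outcomes. Put $m_j=\rho_j\ell$. By subadditivity, the laws of the transcript under $\theta$ and $\theta_0$ have squared Hellinger distance at most $m_jh^2_{x_j}(\theta,\theta_0)$.

\begin{lemma}\label{lem:test}
There are $\rho_j\in(0,1]$ and a set $F_j$ of transcripts with $m_j\le\lambda/(2e_j)$ and $\Prob_j(F_j)-\Prob_0(F_j)\ge\lambda/32$.
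\end{lemma}
\begin{proof}
Let $Q=P^{x_j}_{\theta_j}$ and $P=P^{x_j}_{\theta_0}$. Choose $v:\cY\to[0,1]$ such that $\mu=Qv-Pv$ satisfies $\mu-\lambda\Var_P(v)\ge e_j/2$. Put $\rho_j=\lambda/(4\mu\ell)$. Since $\mu\ge e_j/2>\lambda/(2H)$, we have $\rho_j\le1$ and $m_j\le\lambda/(2e_j)$.

Let $z_i=v(y_i)-Pv$ if step $i$ queries $x_j$, and $z_i=0$ otherwise. Then $|z_i|\le1$. Under $\theta_0$, $z_i$ has mean $0$ and variance at most $\rho_j\mu/\lambda=1/(4\ell)$. Under $\theta_j$ its mean is $\lambda/(4\ell)$.

Let $\varrho$ be the first time that $|z_1+\dots+z_i|\ge1$, capped at $\ell$, and let $Z=\sum_{i\le\varrho}z_i\in[-2,2]$. Kolmogorov's inequality gives $\Prob_0(\varrho<\ell)\le1/4$. If the two transcript laws have total variation distance above $1/4$, we are done. Otherwise $\Prob_j(\varrho=\ell)\ge1/2$. By Wald's identity, $Z$ then has mean at least $\lambda/8$ under $\theta_j$ and mean $0$ under $\theta_0$. So the total variation distance is at least $\lambda/32$.
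\end{proof}

\subsection{Removing the Informative Tests}
For a star, let $a_{ij}=h^2_{x_i}(\theta_j,\theta_0)$. For a ladder, use this value when $i\le j$ and put $a_{ij}=0$ otherwise. Since $h^2\le2$, in both cases $\sum_ia_{ij}\le3$.

Let $\nu_j=e_j/\sum_ie_i$. Then $\nu_im_i\le\lambda/(2D)$, so
\[
\sum_i\nu_i\Big(m_i\sum_j\nu_ja_{ij}\Big)\le\frac{3\lambda}{2D}.
\]
Let $I$ be the set of $i$ for which the bracket is at most $3\lambda/D$. By Markov's inequality, $\nu(I)\ge1/2$. With $\nu'=\nu(\cdot\mid I)$,
\begin{equation}\label{eq:prune}
m_i\sum_{j\in I}\nu'_ja_{ij}\le6\lambda/D\qquad\text{for all }i\in I .
\end{equation}

\subsection{The Two Tasks}
Time is divided into \emph{rounds} of $3\ell$ steps. A round that offers bet $j$ has three parts of $\ell$ steps each.
\begin{enumerate}
\item \textbf{Road.} At each step the agent continues or quits. Continuing pays $1/2-\tau$. Quitting pays $1/2$ at that step and at all remaining steps of the round, which then make only null queries.
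\item \textbf{Test.} If the agent never quits, it has \emph{taken} the bet, and test $j$ is run. Each step pays $1/2$. The transcript is stored in the state.
\item \textbf{Payout.} After the test, each step pays $\frac12+\frac12\big(\one(F_j)-\Prob_0(F_j)\big)\in[0,1]$.
\end{enumerate}
Actions matter only on the road, and non-null queries occur only in tests. The first state of the next round does not depend on what happened in this one.

The \emph{ladder task} has one \emph{stage} for each $j\in I$, in increasing order. Stage $j$ offers bet $j$ for $R=64(n+1)\ell$ rounds and ends at time $T_j$. After the last stage, the task pays $1/2$ forever.

The \emph{star task} repeats a single round forever. At its first step, the agent either quits or continues onto the road of a bet $j\in I$ of its choice. Here we put $T_j=T=6\ell(n+1)$ for all $j$.

\begin{lemma}\label{lem:gaps}
Under $\theta_0$, each step that continues on a road has $g_t=\tau$. Under $\theta_j$, if a round starts at $t$, offers bet $j$, and the agent quits during it, then $\sum_{i=0}^{3\ell-1}\gamma^ig_{t+i}\ge\ell\tau$.
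\end{lemma}
\begin{proof}
Under $\theta_0$ every payout has mean $1/2$. So $V^\star=H/2$ on the road, and continuing has $Q^\star=H/2-\tau$.

Under $\theta_j$, taking bet $j$ beats the constant reward $1/2$ by at least
$\gamma^{3\ell}\ell\lambda/64-\ell\tau\ge\ell\tau$
in expected discounted reward over the round. A trajectory that quits earns at most $1/2$ per step and reaches the same next round. Its transitions are deterministic, so its discounted gaps telescope to at least this difference.
\end{proof}

Let $E_j$ be the event that at most $n$ bets are taken by time $T_j$, and let $E=\bigcap_{j\in I}E_j$.

\begin{lemma}\label{lem:change}
In either task, if $\Prob_0(E)\ge1/2$, then $\Prob_j(E_j)\ge1/4$ for some $j\in I$.
\end{lemma}
\begin{proof}
Let $\Sigma_j$ be the sum of $m_ia_{ij}$ over the bets $i$ taken by time $T_j$, counted with multiplicity. All these bets have $a_{ij}=h^2_{x_i}(\theta_j,\theta_0)$. On $E$, inequality \eqref{eq:prune} gives $\sum_j\nu'_j\Sigma_j\le6n\lambda/D\le1/256$. Hence, on $E$, the indices with $\Sigma_j\le1/64$ have $\nu'$-mass at least $3/4$. So some $j$ has
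\[
\Prob_0(E_j,\ \Sigma_j\le1/64)\ge3/8 .
\]
Stop the interaction at $T_j$, or just before a test that would raise the running value of $\Sigma_j$ above $1/64$. The displayed event is determined by the stopped history.

Only tests distinguish the two models. We claim that, with remaining budget $\kappa$, the laws of the remaining stopped history have affinity at least $1-\kappa/2$. This follows by backward induction from $(1-a/2)(1-(\kappa-a)/2)\ge1-\kappa/2$ for $0\le a\le\kappa$. The stopped laws therefore have $h^2\le1/64$, and their total variation distance is at most $1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Use the ladder task. Both $(n+1)\ell$ and $|I|$ are at most $2^\Lambda$, so there are at most $2^{2\Lambda+6}$ rounds. Put
\[
W=\lceil2\Lambda+8\rceil\le5\Lambda,\qquad k=\lfloor\ell/(2W)\rfloor .
\]
Since $H\ge20\Lambda$, we have $k\ge1$ and $k\ge H/(40\Lambda)$. Hence $\epsilon\le k\tau/8$.

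\paragraph{Under $\theta_0$, bets cost mistakes.} Suppose that step $t$ is on a road with at least $k$ steps left, and that it is not a mistake. By \eqref{eq:gap} and Lemma~\ref{lem:gaps}, the conditional probability that the agent continues for the next $k$ steps is at most $\epsilon/(\gamma^kk\tau)\le1/2$.

Within a round, open a window of $k$ steps at the first road step that is not a mistake. Open each later window at the first such step after the previous window ends. The opening times are stopping times, and all skipped steps are mistakes. If the bet is taken with fewer than $\ell/2$ mistakes on the road, then $W$ windows fit in the road and are all traversed, because $Wk\le\ell/2$. This has probability at most $2^{-W}$.

By a union bound over the rounds, with $\Prob_0$-probability at least $3/4$, every bet taken costs at least $\ell/2$ mistakes.

\paragraph{Case 1: $\Prob_0(E)<1/2$.} With $\Prob_0$-probability at least $1/4$, the agent takes at least $n+1$ bets and makes at least $(n+1)\ell/2$ mistakes.

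\paragraph{Case 2: $\Prob_0(E)\ge1/2$.} Take $j$ from Lemma~\ref{lem:change} and work under $\theta_j$. If the first step of a round of stage $j$ is not a mistake, Lemma~\ref{lem:gaps} shows that the agent quits with conditional probability at most $\epsilon/(\ell\tau)\le1/2$.

Let $M$ count such rounds that are preceded by at most $n$ bets in the stage. These rounds contain at most $n+1$ bets, so $\E M\le2(n+1)$. On the event $E_j\cap\{N_\epsilon\le R/2\}$ we have $M\ge R/2$. This event thus has probability at most $4(n+1)/R\le1/16$. Hence $\Prob_j(N_\epsilon>R/2)\ge3/16$.

In both cases, with probability at least $1/8$, we have $N_\epsilon\ge(n+1)\ell/2\ge DH/(6144\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}(b)}
We may assume $\sigma>0$, and $\sigma$ is finite by Proposition~\ref{prop:cap}. Choose $\lambda$ and $D<\Sl$ with $\lambda D\ge\sigma/2$, and use the star task. The first $T$ steps form $2(n+1)$ rounds. By \eqref{eq:gap},
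\[
\mathrm{Reg}(T)\ge\E\sum_{i\le T}g_i\sum_{t\le i}\gamma^{i-t}\ge\frac14\,\E\sum_{i\le T}\min\{i,\ell\}\,g_i .
\]
Suppose $\Prob_0(E)<1/2$. Under $\theta_0$, with probability above $1/2$, at least $n+1$ bets are taken. Each contributes at least $\tau\ell^2/8$ to the right side.

Otherwise, take $j$ from Lemma~\ref{lem:change}. Under $\theta_j$, with probability at least $1/4$, the agent quits in at least $n+1$ rounds other than the first. Each contributes at least $\tau\ell^2/4$.

In both cases $\mathrm{Reg}(T)\ge(n+1)\tau\ell^2/16\ge c\lambda HT$. Since $T\ge DH/(512\lambda)$, this is at least $c\sqrt{\lambda DH^3T}$. \qed

\section{Proofs for Infinite Classes}
\subsection{Proof of Theorem~\ref{thm:cover}}
Run Algorithm~\ref{alg} with the set $\cC$ in \eqref{eq:set}, acting arbitrarily if it is empty. Record step $t$ exactly when two models in the current $\cC$ have $h^2_{x_t}>4\alpha=\lambda^2/(2H)$. By \eqref{eq:compare}, every step with $c_t>0$ is recorded. So Lemma~\ref{lem:count} applies, and it remains to show that $\Prob(\tf<\infty)\le3\delta$.

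Consider the segments that start before $\tf$ and contain a recorded step. At the first such step of each, the triangle inequality gives $\theta_t\in\cC$ with $h^2_{x_t}(\theta_t,\ts)>\alpha$. Its sum over the earlier such steps is at most $\beta=12\beta_0$. By Lemma~\ref{lem:thin} with unit weights, there are at most $M=48\beta_0\bar d/\alpha$ such segments.

On the event of Lemma~\ref{lem:conf}, $\tf<\infty$ requires more than $n_0=\beta_0/\zeta=4HM$ recorded steps before $\tf$. Then at most $M$ of the coins that follow the first $\lceil n_0\rceil$ recorded steps succeed. Each coin succeeds with probability at least $1/(2H)$. By Chernoff's bound, this event has probability at most $e^{-M/4}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{lemma}\label{lem:tree}
Let $Y=|\cY|<\infty$ and $\zeta\in(0,1]$. Put $\alpha=\zeta^2/(4Y^2)$ and $\bar d=\max\{1,d(\alpha)\}$. If $\bar d<\infty$, there is a $\zeta$-cover with $\log|\cQ|\le Y\bar d\log(1+Y\bar d/\alpha)$.
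\end{lemma}
\begin{proof}
Partition the simplex into at most $(1+Y\bar d/\alpha)^Y$ cells of $\ell_1$ diameter at most $\alpha/\bar d$. Grow a tree whose root is $\Theta$. Whenever a node contains two models with $h^2_x>4\alpha$ at some $x$, split it according to the cell that contains $P^x_\theta$.

Suppose that some $\theta_0$ passes through $\bar d+1$ splits. At the $j$th split, one of the two models has $h^2_{x_j}(\cdot,\theta_0)>\alpha$. It shares a cell with $\theta_0$ at each of the at most $\bar d$ earlier inputs, so its sum over them is at most $\alpha$. This contradicts the definition of $d(\alpha)$. So the depth is at most $\bar d$.

Within a leaf, all outcome probabilities agree up to $2\sqrt\alpha=\zeta/Y$. For one model $\theta$ in each leaf, include $q^x(y)=(P^x_\theta(y)+\zeta/Y)/(1+\zeta)$ in $\cQ$.
\end{proof}

\paragraph{Sufficiency.} If $d(\alpha)$ is polynomially bounded, then $\Dl$ and $\log|\cQ|$ in Theorem~\ref{thm:cover} are polynomial in $1/\epsilon$ and $H$. This follows from Proposition~\ref{prop:cap} and Lemma~\ref{lem:tree}.

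\paragraph{Necessity.} Fix $\alpha\in(0,1]$ and an integer $d$ with $1\le d\le d(\alpha)$, and put $\lambda=\alpha/4$. By \eqref{eq:compare}, an eluder list of length $d$ is a ladder with all $e_j>\lambda$, for every $H$.

Apply Theorem~\ref{thm:lower} with $D=\lambda d$ and $H=C\log(8+d)$. Here $\Lambda=\log_2(H(8+d))$, so $H\ge20\Lambda$ when $C$ is large, and then $\epsilon\ge2^{-20}\alpha$. We may assume that $\mathsf p$ has nonnegative coefficients. Efficient explorability with $\delta=1/9$ gives
\[
2^{-13}d\le\mathsf p\big(2^{20}/\alpha,\;9,\;C\log(8+d)\big).
\]
Any fixed power of $\log(8+d)$ is $\mathcal O(\sqrt d)$. So $d$ is bounded by a polynomial in $1/\alpha$.

\paragraph{KWIK learnability.} Given $\alpha$, put $\bar d=\max\{1,d(\alpha)\}$ and use \eqref{eq:set} with $\zeta=\alpha/(48\bar d)$. Request and record an outcome when two models in $\cC$ have $h^2_x>4\alpha$. Otherwise predict with any model in $\cC$. On the event of Lemma~\ref{lem:conf}, all predictions are accurate to $2\sqrt\alpha$. After $n$ requests, Lemma~\ref{lem:thin} gives $n\le4\bar d(6\beta_0+6n\zeta)/\alpha$, that is, $n\le48\bar d\beta_0/\alpha$. This is polynomial by Lemma~\ref{lem:tree}. \qed

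\section{Proof of the Regret Upper Bound}
Fix a prior. The agent ends each segment with probability $1-\gamma$ per step. At the start of a segment it draws a model from the posterior $b$ and follows an optimal stationary policy of that model. Write $\pi_\theta$ for the policy of $\theta$.

\paragraph{One segment.} Condition on the past at the start of a segment, in state $s$. The drawn model $\theta$ and the true model $\theta'$ are independent with law $b$. By \eqref{eq:gap}, the expected sum of $g_i$ over the segment is
\[
\E\big[V^\star_{\theta'}(s)-V^{\pi_\theta}_{\theta'}(s)\big]=H\,\E\,\Phi_{\theta'}(\theta),\qquad
\Phi_{\theta'}(\theta)=\frac{V^\star_\theta(s)-V^{\pi_\theta}_{\theta'}(s)}{H}\le1 .
\]
Fix $\theta'$. Let $\xi_\theta$ be the random list of inputs queried in one segment of $\pi_\theta$ under $\theta'$. \emph{Retain} its entries with $\eu^x(\theta,\theta')>\lambda/H$, up to and including the entry at which the sum of these numbers first reaches $1$. The retained sum is less than $2$. Let $A_\lambda(\theta)$ be its expectation. Lemma~\ref{lem:sim}, with $\cC=\{\theta\}$ and $U=V^\star_\theta$, gives
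\begin{equation}\label{eq:ts}
\Phi_{\theta'}(\theta)\le4\lambda+3A_\lambda(\theta).
\end{equation}

\paragraph{Decoupling.} For an independent $\vartheta\sim b$, define
\[
\iota(\theta)=\E\min\Big\{1,\sum_{x\in\xi_\vartheta}h^2_x(\theta,\theta')\Big\}.
\]
We claim that, for $z\in(0,1]$ and $J\subseteq\{\theta:\iota(\theta)\le z\}$,
\begin{equation}\label{eq:decouple}
\E_{\theta\sim b}\big[\one_J(\theta)A_\lambda(\theta)\big]\le144\,z\,\Sl .
\end{equation}
Draw $m=\lceil1/(2z)\rceil$ independent copies $(\theta_k,\xi_k)$ of $(\theta,\xi_\theta)$. Keep $k$ if $\theta_k\in J$ and
$\sum_{l\ne k}\sum_{x\in\xi_l}h^2_x(\theta_k,\theta')<1$.
Given $(\theta_k,\xi_k)$ with $\theta_k\in J$, the second condition fails with probability at most $(m-1)z\le1/2$.

For each kept $k$, pair the retained entries of $\xi_k$ with $\theta_k$. Together these form an admissible list with center $\theta'$. Its expected value is at least $\frac m2\E[\one_JA_\lambda]$. For each entry, the Hellinger sum over the other copies is below $1$. The sum over its own copy is below $8$, by \eqref{eq:compare}. Lemma~\ref{lem:thin} therefore bounds the value by $36\Sl$, which proves \eqref{eq:decouple}.

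Combining \eqref{eq:ts} and \eqref{eq:decouple} gives $\E[\one_J\Phi_{\theta'}]\le4\lambda b(J)+432z\sigma/\lambda$. This also holds for $\lambda>1/4$, because $\Phi_{\theta'}\le1$. Optimizing over $\lambda$ gives $\E[\one_J\Phi_{\theta'}]\le C\sqrt{\sigma z\,b(J)}$.

Let $L=\lceil\log_2(2T)\rceil$. Apply the last bound to the sets $\{2^{-i-1}<\iota\le2^{-i}\}$ for $0\le i<L$, and to $\{\iota\le2^{-L}\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ratio}
\E_\theta\Phi_{\theta'}(\theta)\le C\sqrt{\sigma\big(L\,\E_\theta\iota(\theta)+2^{-L}\big)} .
\end{equation}

\paragraph{Information.} Let $\Prob^\vartheta_\theta$ be the law of a segment of $\pi_\vartheta$ under $\theta$, and let $\bar\Prob^\vartheta$ be its average over $\theta\sim b$. The expected drop in posterior entropy during the segment is
$\mathcal I=\E\,\mathrm{KL}(\Prob^\vartheta_\theta\|\bar\Prob^\vartheta)$.
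By Lemma~\ref{lem:reverse} and the triangle inequality,
\[
\E_{\theta'}\E_\theta\,\iota(\theta)\le6\,\E\,h^2(\Prob^\vartheta_\theta,\Prob^\vartheta_{\theta'})\le24\,\mathcal I .
\]
The expected sum of $\mathcal I$ over all segments is at most $\log|\Theta|$. The expected number of segments that start by time $T$ is at most $1+T/H\le2T/H$. Summing \eqref{eq:ratio} and using Cauchy--Schwarz again,
\[
\E\sum_{i\le T}g_i\le CH\sqrt{\sigma\,(T/H)\,L\log|\Theta|}.
\]
By \eqref{eq:gap}, $\mathrm{Reg}(T)\le H\,\E\sum_{i\le T}g_i+H^2$. This proves the bound on average over the prior.

Finally, the vectors of regrets in $[0,HT]^\Theta$ attained by agents form a convex set, since an agent may randomize at the start. The bound holds for every prior. The minimax theorem, applied to the closure of this set, gives an agent that attains it under every $\ts$, up to an arbitrarily small slack. The slack is absorbed because the additive term above is in fact at most $\gamma H^2$. \qed

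\section{Helper Lemmas}
\begin{lemma}\label{lem:compare}
The inequalities \eqref{eq:compare} hold.
\end{lemma}
\begin{proof}
Clearly $\eu\le1$. Write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and sum against $v-Pv$. This gives
\[
Qv-Pv\le2h\sqrt{\Var_P(v)}+h^2\le\lambda\Var_P(v)+(1+1/\lambda)h^2 .
\]
For the lower bound, let $\chi=\sum_y(Q-P)^2/(Q+P)\ge h^2$, and take $v=\frac12+\frac{Q-P}{2(Q+P)}$, with $0/0=0$. Then $Qv-Pv=\chi/2$ and $\Var_P(v)\le\chi/4$.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
Let a finite list have weights $e_j\ge0$ and numbers $a_{ij}\ge0$ with $\sum_{i\ne j}a_{ij}\le\beta$ for all $j$. For $0<\alpha\le\beta$, some sublist has weight at least $\frac{\alpha}{4\beta}\sum_je_j$ and satisfies $\sum_{i\ne j}a_{ij}\le\alpha$ within the sublist.
\end{lemma}
For ladders and eluder lists, we apply this with $a_{ij}=0$ for $i>j$.
\begin{proof}
Select each index independently with probability $\alpha/(2\beta)$. Discard a selected $j$ if its sum over the other selected indices exceeds $\alpha$. By Markov's inequality, each index survives with probability at least $\alpha/(4\beta)$.
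\end{proof}

\begin{lemma}\label{lem:reverse}
Let $\mathbb Q$ and $\Prob$ be the laws of one segment of a fixed policy under $\theta$ and $\theta'$. Let $f=\min\{1,\sum_th^2_{x_t}(\theta,\theta')\}$, with the sum over the segment. Then $\E_\Prob f\le6h^2(\mathbb Q,\Prob)$.
\end{lemma}
\begin{proof}
Let $Y$ be the square root of the likelihood ratio of $\mathbb Q$ to $\Prob$. The supermartingale in the proof of Lemma~\ref{lem:conf} gives $\E_\Prob[Y(1+f/2)]\le1$. So $\E_\Prob[Yf]\le2(1-\E_\Prob Y)=h^2(\mathbb Q,\Prob)$. Moreover, $f\le2Yf+\one(Y<1/2)$, and
$\Prob(Y<1/2)\le4\,\E_\Prob(1-Y)^2\le4h^2(\mathbb Q,\Prob)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
If $\Dl>0$, some pair is admissible. Let $h^2$ be its squared Hellinger distance from the center. Repeating the pair $\lfloor1/h^2\rfloor+1$ times gives a ladder, whose value is at least $1/4$ by \eqref{eq:compare}.

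Now fix a ladder and write $h_j^2=h^2_{x_j}(\theta_j,\theta_0)$, so that $e_j\le2h_j^2/\lambda$. The ladder condition at the last occurrence of a model shows that the numbers $h_j^2$ sum to at most $3$ over its occurrences. This gives $\Dl\le6|\Theta|/\lambda$.

Finally, each $h_j^2$ lies in $(\lambda^2/(2H),2]$, and hence in $(\alpha,2\alpha]$ for one of the listed $\alpha$. By Lemma~\ref{lem:thin}, at most $4d(\alpha)/\alpha$ entries belong to a given $\alpha$. Each of them has $e_j\le4\alpha/\lambda$.
\end{proof}

\end{document}
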